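\documentclass[letterpaper,11pt,abstracton]{scrartcl}
\usepackage{fullpage,amsmath,amssymb,enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\qed}{\hfill$\diamond$\par\medskip}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{dfn}[theorem]{Definition}

\title{Budget minimization with precedence constraints: a short proof of the polynomial cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bipartite graph ordering problem, each item to be sold requires that certain other items be bought first, and we seek the order of transactions that needs the least initial capital. Rafiey, Kinne, Ma\v{n}uch and Rafiey showed that the problem is solvable in polynomial time on bipartite permutation graphs, trivially perfect bipartite graphs and co-bipartite graphs (bi-cographs) with arbitrary costs and gains, and on trees with unit costs and gains.

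We give a short proof of their theorem. A single greedy procedure turns a set of candidate orderings into one ordering that can replace any of them, even when other jobs are interleaved. For each of the three weighted classes it then suffices to list the candidates. Trees are handled by removing a leaf.
\end{abstract}

\section{Motivation and Introduction}\label{sec:intro}

\paragraph{Job Scheduling with Precedence Constraints}
Suppose that some jobs consume a resource, others release it, and a partial order restricts the sequence in which they may run. We want the greatest amount in use at any time to be small. In scheduling theory this is called minimizing the maximum cumulative cost \cite{AK78}.

\paragraph{The Problem -- Optimizing the Budget}
We study the form of the question posed in \cite{RKMR}. The input is a bipartite graph $H=(B,S,E)$ on $n$ vertices. A \emph{bought} vertex $b\in B$ has weight $w(b)\ge0$, its cost. A \emph{sold} vertex $s\in S$ has weight $w(s)\le0$, the negative of its gain. An \emph{ordering} lists all vertices so that each sold vertex follows its neighbors. The weight of a set or sequence is the sum of the weights of its members. The \emph{peak} $h(\sigma)$ of a sequence $\sigma$ is the largest weight of a prefix, the empty prefix included.\footnote{Excluding the empty prefix makes a difference only if some sold vertex is isolated. For that variant, put an isolated sold vertex of largest gain first and solve the problem on the remaining graph.} The \emph{bipartite graph ordering problem} asks for an ordering of least peak. This peak is the \emph{budget} $bg(H)$.

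\paragraph{Applications}
The budget is the capital needed to carry out a production plan. It also models the energy barrier between two RNA structures, where old base pairs must be broken before conflicting new ones can form. That special case is already NP-complete \cite{MTSC09}.

\paragraph{Previous Work}
Abdel-Wahab and Kameda \cite{AK78,AK80} solved the problem for series-parallel orders, and Sidney \cite{Sid81} gave a decomposition for general orders. Theorem \ref{thm:main} below is the main theorem of Rafiey, Kinne, Ma\v{n}uch and Rafiey \cite{RKMR}. Their argument uses prime sets, positive minimal sets and closures, with a binary search on the budget.

The closest later work is by Gottschau, Happach, Kaiser and Waldmann \cite{GHKW}, who gave simpler algorithms for series-parallel and convex bipartite orders. They define a preorder on sets of jobs, develop a theory of irreducible intervals, and maintain schedules in a normal form made of such intervals.

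Jin, Purohit, Svitkina, Vee and Wang \cite{JPSVW} proved that every weighted acyclic digraph has a \emph{dominant} schedule, which can be substituted for the digraph inside larger instances. They construct it from an oracle for optimal schedules. Dominance also underlies the method of typical sequences, for which Bodlaender, Jaffke and Telle \cite{BJT} showed how to compute a dominating merge of two sequences.

\subsection{Our Results}

\paragraph{Polynomial-time Cases}
We give a new proof of the following theorem. The graph classes are defined in Sections \ref{sec:tp} and \ref{sec:perm}. As in \cite{RKMR}, ``co-bipartite graph'' means bi-cograph.

\begin{theorem}[\cite{RKMR}]\label{thm:main}
An ordering of least peak can be found in polynomial time for bipartite permutation graphs, trivially perfect bipartite graphs and co-bipartite graphs with arbitrary costs and gains, and for trees with unit costs and gains.
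\end{theorem}

The main step is Lemma \ref{lm:unify}: from any nonempty set of orderings, a five-line procedure builds one that dominates them all. The set need not contain an optimal ordering, and the procedure needs no oracle for one. It is efficient both for a short list and for all interleavings of two sequences. The same lemma therefore chooses among the branches of a recursion and combines independent subproblems. We need no preorder on sets of jobs, no irreducible intervals and no normal form. One elementary splitting rule, Lemma \ref{lm:split}, supplies the recursions for both kinds of join and for permutation graphs.

Several ingredients come from the work above. We take the idea of dominant schedules from \cite{JPSVW}, but use the substitution property as the definition. Restricting a schedule to a lightest ideal appears in \cite[Lemma 12]{GHKW} and \cite[Algorithm 1]{JPSVW}. Our exchange step is a relative of \cite[Lemma 13]{GHKW}, and our recursion for convex graphs is a counterpart of the dynamic program in that paper. Wuille \cite{Wui} considers the analogous task of improving on two orderings at once for a different objective. Our contribution is the general form of Lemma \ref{lm:unify}, its direct proof, and the resulting derivation of Theorem \ref{thm:main}.

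\paragraph{Arbitrary Vertex Weights}
The restriction to unit weights for trees is the one made in \cite{RKMR}. Running times count arithmetic operations and comparisons, and are polynomial in the input length for rational weights. Apart from graph search, we use two standard algorithms as black boxes: minimum cut and consecutive-ones testing.

\section{A Simple Class of Bipartite Graphs}\label{sec:trees}

\paragraph{Trees and Forests}
In this section bought vertices have weight $1$ and sold vertices have weight $-1$. A tree with one vertex is trivial, and the next lemma covers all others. The value $|B|-|S|+1$ already appears in \cite{RKMR}.

\begin{lemma}\label{lm:tree}
If $H$ is a nonempty forest with unit weights and no isolated vertex, then $bg(H)=\max\{1,|B|-|S|+1\}$, and an optimal ordering can be found in time $O(n^2)$.
\end{lemma}
\pf Every ordering begins with a bought vertex and ends with a sold one, which gives the lower bound. For the upper bound we show by induction that a forest $F$ with no isolated \emph{bought} vertex has an ordering of peak at most $\max\{1,w(F)+1\}$. If $F$ is nonempty, take a vertex $v$ of degree at most one.

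If $v$ is sold, begin with its neighbor, if any, and then $v$. This start has peak at most $1$ and weight $\delta\le0$. The remaining forest has no isolated bought vertex. Ordering it inductively keeps the total at most $\delta+\max\{1,w(F)-\delta+1\}$, as required.

If $v$ is bought, let $s$ be its neighbor. End with all the leaves adjacent to $s$, followed by $s$. During this ending the total is at most $w(F)+1$. The remaining forest has no isolated bought vertex and has weight at most $w(F)$, so it can be ordered inductively. Each step takes time $O(n)$.
\qed

\section{Definitions and Concepts}\label{sec:defs}

It is convenient to work with a finite poset $P$ whose elements have real weights. An \emph{ordering} of $P$ is a linear extension, and an \emph{ideal} is a downward closed subset. We view $H$ as the poset in which $b<s$ for each edge $bs$. Prefixes of orderings are ideals, and so are unions and intersections of ideals. An ordering of an ideal $A$ followed by an ordering of $P\setminus A$ is an ordering of $P$.

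In set operations we identify a sequence with its set of terms. We write $\sigma|X$ for the subsequence of terms of $\sigma$ that lie in $X$. A \emph{shuffle} of two disjoint sequences is an interleaving that preserves the order of each.

\begin{dfn}
Let $\sigma$ and $\tau$ be arrangements of the same set. We say that $\sigma$ \emph{dominates} $\tau$, and write $\sigma\preceq\tau$, if for every sequence $\rho$ of other weighted elements and every shuffle $\pi$ of $\tau$ and $\rho$, some shuffle of $\sigma$ and $\rho$ has peak at most $h(\pi)$. An ordering of $P$ is \emph{dominant} if it dominates all orderings of $P$.
\end{dfn}

Dominance is reflexive and transitive. Taking $\rho$ empty shows that a dominant ordering has least peak. Let $\sigma^*$ and $P^*$ be obtained from $\sigma$ and $P$ by reversing the order and negating all weights.

\begin{obs}\label{obs}
\begin{enumerate}[(a)]
\item If $\sigma\preceq\tau$ and $\sigma'\preceq\tau'$ on disjoint sets, then $\sigma\sigma'\preceq\tau\tau'$.
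\item $\sigma\preceq\tau$ if and only if $\sigma^*\preceq\tau^*$.
\item Moving a sold vertex earlier, or a bought vertex later, never raises the peak of a sequence.
\item Every ordering of a biclique is dominant. One side of the biclique may be empty.
\end{enumerate}
\end{obs}
\pf (a) Cut a shuffle into a segment containing $\tau$ and a segment containing $\tau'$, and make the replacement in each. The first segment keeps its total weight.

(b) Prefixes of $\pi^*$ are negated suffixes of $\pi$, so $h(\pi^*)=h(\pi)-w(\pi)$. All the shuffles being compared have the same total weight.

(c) Each new prefix is an old prefix, possibly with the sold vertex added or the bought vertex removed.

(d) In a shuffle, choose a point with the bought vertices of the biclique before it and the sold vertices after it. By (c) we may move them all to that point. They now form a block whose peak does not depend on the order within either side.
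\qed

\section{General Strategy}\label{sec:general}

Algorithm \ref{alg:unify} finds the lowest peak at which some candidate recovers its investment. It schedules a lightest ideal inside that prefix and repeats.

\begin{algorithm}[H]
\caption{\textsc{Unify}$(P,\mathcal C)$, for a nonempty set $\mathcal C$ of orderings of $P$}\label{alg:unify}
\begin{algorithmic}[1]
\State \textbf{if} $P=\emptyset$ \textbf{then return} the empty sequence
\State \textbf{if} $w(P)>0$ \textbf{then return} $\textsc{Unify}(P^*,\{\tau^*:\tau\in\mathcal C\})^*$
\State Among the nonempty prefixes of members of $\mathcal C$ that have weight at most $0$, choose $\gamma$ of least peak
\State Among the ideals contained in $\gamma$, choose $A$ of least weight, taking $A=\gamma$ if possible
\State \Return $\gamma|A$ followed by $\textsc{Unify}(P\setminus A,\{\tau|(P\setminus A):\tau\in\mathcal C\})$
\end{algorithmic}
\end{algorithm}

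\begin{lemma}\label{lm:unify}
\textsc{Unify}$(P,\mathcal C)$ returns an ordering of $P$ that dominates every member of $\mathcal C$.
\end{lemma}
\pf We use induction on $|P|$. By Observation \ref{obs}(b) we may assume that $P$ is nonempty and $w(P)\le0$. Then each member of $\mathcal C$ is itself eligible in line 3, so $\gamma$ exists. Also $A\ne\emptyset$, since either $A=\gamma$ or $w(A)<w(\gamma)\le0$. Put $\alpha=\gamma|A$.

For every ideal $Y$ we have $w(A\cup Y)+w(A\cap Y)=w(A)+w(Y)$. The choice of $A$ gives $w(A\cap Y)\ge w(A)$, and hence
\begin{equation}\label{eq:union}
w(A\cup Y)\le w(Y).
\end{equation}
If $Y$ is a prefix of $\gamma$, the choice of $A$ also gives $w(A\cup Y)\ge w(A)$, and hence $w(A\cap Y)\le w(Y)$. Thus $h(\alpha)\le h(\gamma)$.

Let $\tau\in\mathcal C$ and $\tau'=\tau|(P\setminus A)$. It suffices to prove $\alpha\tau'\preceq\tau$, because the output dominates $\alpha\tau'$ by induction and Observation \ref{obs}(a). Let $\pi$ be a shuffle of $\tau$ and $\rho$. Write its prefix of length $t$ as $Y_t\cup R_t$, where $Y_t$ is a prefix of $\tau$ and $R_t$ is a prefix of $\rho$.

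Since $h(\tau)\ge h(\gamma)$, there is a first index $k$ with $w(Y_k)\ge h(\gamma)$. A prefix $Y_t$ with $t<k$ has peak less than $h(\gamma)$, so by line 3 its weight cannot be negative. Therefore
\begin{equation}\label{eq:climb}
0\le w(Y_t)\le w(Y_k)\qquad\text{for all } t\le k.
\end{equation}

Form a shuffle of $\alpha\tau'$ and $\rho$ by listing $R_k$, then $\alpha$, and then the remaining terms in the order of $\pi$. By (\ref{eq:union}), (\ref{eq:climb}) and $h(\alpha)\le w(Y_k)$, its prefixes are bounded as follows.
\[
\begin{array}{l@{\qquad}l}
\text{prefix} & \text{weight at most}\\ \hline
R_t\quad(t\le k) & w(R_t)+w(Y_t)\\
R_k\cup(\text{a prefix of }\alpha) & w(R_k)+w(Y_k)\\
R_k\cup A\cup Y_t\quad(t\le k) & w(R_k)+w(Y_k)\\
R_t\cup A\cup Y_t\quad(t\ge k) & w(R_t)+w(Y_t)
\end{array}
\]
Each bound is the weight of a prefix of $\pi$, so the new peak is at most $h(\pi)$.
\qed

Taking $\mathcal C$ to be all orderings shows that dominant orderings exist, as in \cite{JPSVW}.

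\paragraph{Running Time}
Lines 3--5 are executed at most $n=|P|$ times. We use two kinds of input, both preserved by reversal and by deletion of an ideal.

\emph{A list of at most $n$ orderings.} Line 3 is a scan of the list. For line 4, a minimum-weight ideal of an $n$-element poset can be found by one minimum cut \cite{Pic76}, in time $O(n^3)$ \cite{Kar74}. The total time is $O(n^4)$.

\emph{All shuffles of two sequences $\sigma_1,\sigma_2$, of lengths $n_1,n_2\ge1$.} Here $P$ consists of two chains. An ideal is given by a pair $(i,j)$ of prefix lengths; let $w(i,j)$ be its weight. The least peak with which it can be reached satisfies
\[
M(0,0)=0,\qquad M(i,j)=\max\bigl\{w(i,j),\,\min\{M(i-1,j),M(i,j-1)\}\bigr\},
\]
where $M=\infty$ at negative indices. Lines 3 and 4 can be read from the tables of $M$ and $w$, so the total time is $O(nn_1n_2)$. We call the output $\textsc{Merge}(\sigma_1,\sigma_2)$. Merging with an empty sequence returns the other sequence.

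\begin{lemma}\label{lm:merge}
If $\sigma_1,\sigma_2$ are dominant for $H_1,H_2$, then $\textsc{Merge}(\sigma_1,\sigma_2)$ is dominant for their disjoint union.
\end{lemma}
\pf Take a shuffle of an ordering of the union with any $\rho$. Treating all terms outside $H_1$ as the other sequence, replace the ordering of $H_1$ by $\sigma_1$. In the same way, replace the ordering of $H_2$ by $\sigma_2$. The vertices of the union now appear as a shuffle of $\sigma_1$ and $\sigma_2$, which Lemma \ref{lm:unify} lets us replace by $\textsc{Merge}(\sigma_1,\sigma_2)$. No step raises the peak.
\qed

\begin{dfn}
An ordering of $H$ \emph{fits} an ideal $X$ if every bought vertex in $X$ precedes every sold vertex outside $X$.
\end{dfn}

\begin{lemma}\label{lm:split}
Suppose that every ordering of $H$ fits one of the ideals $X_1,\dots,X_r$. Let $\sigma_i$ and $\sigma_i'$ be dominant for $H[X_i]$ and $H\setminus X_i$. Then $\textsc{Unify}(H,\{\sigma_1\sigma_1',\dots,\sigma_r\sigma_r'\})$ is dominant for $H$. If $r=1$, then $\sigma_1\sigma_1'$ is itself dominant.
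\end{lemma}
\pf Let $\tau$ fit $X_i$. Cut any shuffle of $\tau$ and $\rho$ just after the last bought vertex of $X_i$, or at the start if there is none. The vertices of $X_i$ after the cut are sold, and the vertices of $H\setminus X_i$ before it are bought. Move the former to just before the cut and the latter to just after it, keeping the order within each group. By Observation \ref{obs}(a) and (c),
\[
\sigma_i\sigma_i'\ \preceq\ (\tau|X_i)\,(\tau|(H\setminus X_i))\ \preceq\ \tau .
\]
So every ordering is dominated by one of the candidates, and Lemma \ref{lm:unify} applies.
\qed

\section{Polynomial Time Algorithm for Trivially Perfect Bipartite and Co-bipartite Graphs}\label{sec:tp}

\begin{dfn}
Let $H_1=(B_1,S_1,E_1)$ and $H_2=(B_2,S_2,E_2)$ be disjoint. Their \emph{join} is obtained from their union by adding all edges between $S_1$ and $B_2$. Their \emph{complete join} also has all edges between $S_2$ and $B_1$. A bipartite graph is \emph{trivially perfect} if it can be built from single vertices by disjoint unions and joins. It is \emph{co-bipartite} if it can be built from single vertices by disjoint unions and complete joins.
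\end{dfn}

We treat both classes at once by allowing all three operations, as in the decomposition of Fouquet, Giakoumakis and Vanherpe \cite{FGV99}.

\begin{theorem}\label{thm:tp}
If $H$ can be built from single vertices by disjoint unions, joins and complete joins, then a dominant ordering can be found in time $O(n^5)$. If $H$ is trivially perfect, the time is $O(n^3)$.
\end{theorem}
\pf For $n\ge2$, we first express $H$ as the result of an operation on two nonempty graphs $H_1,H_2$. It is a union exactly when it is disconnected, and a complete join exactly when its bipartite complement is disconnected. To detect a join, draw an arc $s\to b$ for each edge and an arc $b\to s$ for each non-edge, where $b\in B$ and $s\in S$. Then $H$ is the join of $H_1$ and $H_2$ exactly when no arc enters $H_1$, so a computation of strong components decides this case.

These tests take time $O(n^2)$, and we use a complete join only if the other two tests fail. Any split found will do: restricting a construction of $H$ to an induced subgraph constructs that subgraph with the same kinds of operation. Recursively compute dominant orderings $\sigma_1,\sigma_2$ of $H_1,H_2$.

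\emph{Union.} Return $\textsc{Merge}(\sigma_1,\sigma_2)$, which is dominant by Lemma \ref{lm:merge}.

\emph{Join.} The vertex set of $H_2$ is an ideal. Every ordering fits it, since $B_2$ must precede $S_1$. By Lemma \ref{lm:split}, $\sigma_2\sigma_1$ is dominant.

\emph{Complete join.} Suppose that the last bought vertex of an ordering lies in $B_1$. Then $S_2$ follows all bought vertices and $S_1$ follows $B_2$, so the ordering fits the ideal $B_2$. Symmetrically, if the last bought vertex lies in $B_2$, the ordering fits $B_1$. If there is no bought vertex, it fits both.

List each of $B_1,B_2,S_1,S_2$ in any order; these lists are dominant by Observation \ref{obs}(d). The graph $H\setminus B_2$ is the join of the edgeless graph on $S_2$ with $H_1$, so $\sigma_1S_2$ is dominant for it by the previous case. Likewise $\sigma_2S_1$ is dominant for $H\setminus B_1$. By Lemma \ref{lm:split} we may return
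\[
\textsc{Unify}\bigl(H,\{B_2\,\sigma_1\,S_2,\ \ B_1\,\sigma_2\,S_1\}\bigr).
\]

There are $n-1$ splits. Each pair of vertices is separated once, so the products $n_1n_2$ sum to $O(n^2)$ and all merges together take time $O(n^3)$. Each complete join takes time $O(n^4)$, and none is used when $H$ is trivially perfect.
\qed

\section{Polynomial Time Algorithm for Bipartite Permutation Graphs}\label{sec:perm}

A bipartite graph is \emph{convex} if $B$ can be numbered $b_1,\dots,b_q$ so that the neighbors of every sold vertex are consecutive. The consecutive-ones algorithm \cite{BL76} finds such a numbering in linear time when one exists. \emph{Bipartite permutation graphs} are defined in \cite{RKMR} as convex graphs with a further restriction on nested neighborhoods; see also \cite{SBS87}. As in \cite{GHKW}, convexity is all that we need.

\begin{theorem}\label{thm:convex}
A dominant ordering of a convex bipartite graph can be found in time $O(n^6)$.
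\end{theorem}
\pf The isolated sold vertices form an ideal that every ordering fits. By Lemma \ref{lm:split} and Observation \ref{obs}(d) we may put them first, so assume there are none.

Let $H_{i,j}$ be induced by $b_i,\dots,b_j$ and the sold vertices whose neighbors all lie among them. It is empty if $i>j$, and $H_{1,q}=H$. We compute a dominant ordering $\sigma_{i,j}$ of each $H_{i,j}$, in increasing order of $j-i$.

For $i\le k\le j$, let $T_k$ consist of $b_k$ followed by its neighbors in $H_{i,j}$. This is a dominant ordering of a star, by Observation \ref{obs}(d). The remaining vertices of $H_{i,j}$ form an ideal $X_k$. By convexity, $X_k$ induces the disjoint union of $H_{i,k-1}$ and $H_{k+1,j}$. An ordering of $H_{i,j}$ whose last bought vertex is $b_k$ fits $X_k$, since all sold vertices outside $X_k$ follow $b_k$. Lemmas \ref{lm:merge} and \ref{lm:split} now show that we can take
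\[
\sigma_{i,j}=\textsc{Unify}\Bigl(H_{i,j},\ \bigl\{\textsc{Merge}(\sigma_{i,k-1},\sigma_{k+1,j})\,T_k\ :\ i\le k\le j\bigr\}\Bigr).
\]
Each of the $O(n^2)$ entries needs at most $n$ merges and one call on a list, and so takes time $O(n^4)$.
\qed

A dominant ordering has least peak, so Lemma \ref{lm:tree} and Theorems \ref{thm:tp} and \ref{thm:convex} together prove Theorem \ref{thm:main}.

\section{Future Work and Open Problems}

Trees with arbitrary weights lie outside both Theorem \ref{thm:main} and our argument. Repeatedly deleting a bought vertex and its neighbors can produce exponentially many different subtrees, so the recursion of Section \ref{sec:perm} does not give a polynomial bound for them. More generally, we ask which other graph classes admit a polynomial family of subproblems that is closed under the reductions of Lemmas \ref{lm:merge} and \ref{lm:split}. Such a description could be a step toward the classification of tractable classes sought in \cite{RKMR}.

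\end{document}
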